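# A Short Proof of the Convergence Bound for the Quantized Primal-dual Algorithm with Quadratic Utilities and Non-degenerate Step Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract**—Nekouei, Nair and Alpcan used differential entropy power to bound how fast the quantized primal-dual algorithm can converge in mean square on a quadratic network utility maximization problem. This paper derives the same bound by adding up the volumes of finitely many boxes. The initial vector must have a density, but its entropy need not be finite, and the quantization scheme need not achieve the optimum. As in the original theorem, the step sizes are positive, have a positive limit, and do not exceed the reciprocal of the largest curvature. We exclude one degenerate case, in which some step equals this maximal value while the limit is smaller. The original proof does not cover this case either, and a counterexample shows that the bound can fail in it. A modified bound that includes this case is also proved.

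## I. INTRODUCTION

Network utility maximization (NUM), which goes back to Kelly *et al.* [1], divides a resource allocation problem among agents who each know only their own utility. In the primal-dual algorithm, the agents adjust their decisions while a coordinator, called the *system*, adjusts the prices of the constraints. When the two sides communicate over digital links, each message comes from a finite alphabet, and this limits the speed of convergence. Nekouei, Nair and Alpcan [2, Theorem 1] quantified the limit for quadratic utilities and arbitrary quantizers. Our aim is an elementary proof of their theorem.

### Literature Survey

The proof in [2] tracks the differential entropy of the iterates conditioned on past messages. It imports two inequalities from Nair and Evans [3]. One bounds conditional entropy power by the second moment, and the other bounds the entropy lost by conditioning on the messages. These are combined with Jensen's inequality and an entropy recursion. The sequel [4] treats non-quadratic utilities, again through entropy power. We know of no other published proof of the theorem.

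Volume counting is an established technique for related problems. Tatikonda and Mitter [5] used it for control under communication constraints, Kawan and Yüksel [6] for stochastic nonlinear systems, and Lin *et al.* [7] for the worst-case rate of quantized gradient descent. Nair and Evans [8] related exponential stabilization to quantization of the initial state. The order $L^{-2/n}$ for the mean square error of an $L$-point quantizer in $\mathbb R^n$ is classical [9].

The closest argument to ours is that of Kostina, Peres, Ranade and Sellke [10, Theorem 3]. They count the possible control sequences of a scalar plant to bound the probability that its state lies in an interval. They treat bounded initial densities first, and reach general densities by truncation and a limit. The counting idea used below belongs to this body of work, although none of its results is invoked.

### Contributions

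We prove the bound of [2] for all non-degenerate step sizes admitted there, and for every initial density. The proof rests on one observation: the initial points that lead to a small error at time $k$ are covered by small boxes, one for each message history. It involves no entropy, conditional distributions, Jensen's inequality or auxiliary lemmas. It also avoids the case distinction and truncation limit of [10]. A bound on an exponent needs only a fixed positive probability outside the boxes, so it suffices to replace the initial density $p$ by $\min\{p,1\}$.

We further show that non-degeneracy, which the proof in [2] uses tacitly, cannot be dropped from the statement. We then give a modified bound that does not require it.

Section II sets up the model, Section III states and discusses the results, and Section IV concludes. The proofs are in the appendices, and Appendix I alone proves the main theorem.

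## II. SYSTEM MODEL

We use the model of [2]. There are $M$ agents and $N$ constraints, with $1\le N<M$, and we put $n=M+N$. The NUM problem is

$$
\underset{\mathbf x\in\mathbb R^M}{\text{maximize}}\quad \sum_{i=1}^M\Big(\frac{a_i}{2}(x^i)^2+c_ix^i\Big)\qquad\text{subject to}\quad A\mathbf x=\mathbf b, \tag{1}
$$

where $a_i<0$, $\mathbf c=(c_1,\dots,c_M)\in\mathbb R^M$, $A\in\mathbb R^{N\times M}$ and $\mathbf b\in\mathbb R^N$. Fix an optimal primal-dual pair $\mathbf y^*=(\mathbf x^*,\boldsymbol\lambda^*)$. The iterate at time $k$ is $\mathbf y_k=(\mathbf x_k,\boldsymbol\lambda_k)\in\mathbb R^n$, and its error is $\boldsymbol\epsilon_k=\mathbf y_k-\mathbf y^*$.

Write $\bar\mu=\min_i 1/|a_i|$. The following assumptions hold throughout.

- The step sizes satisfy $0<\mu_k\le\bar\mu$.
- They have a limit $\mu^*>0$.
- The initial vector $\mathbf y_0$ is random, with a density $p$ on $\mathbb R^n$.

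In [2], $p$ is also required to have finite differential entropy. We do not require this. Logarithms are natural, and $\log 0=-\infty$.

*Definition 1:* The step sizes are *degenerate* if $\mu_t=\bar\mu$ for some $t$ and yet $\mu^*<\bar\mu$. Otherwise they are *non-degenerate*.

For example, constant step sizes are non-degenerate, and so are step sizes that always stay below $\bar\mu$.

### A. The Quantized Update Rule

At time $t$, agent $i$ sends $Q^x_{i,t}(x^i_t)$ and the system sends $Q^\lambda_t(\boldsymbol\lambda_t)$. Here $Q^x_{i,t}$ and $Q^\lambda_t$ are arbitrary measurable maps with finite ranges $\mathcal A^x_{i,t}\subset\mathbb R$ and $\mathcal A^\lambda_t\subset\mathbb R^N$. Together, these maps form a *quantization scheme* $\mathcal Q$.

Let $\mathbf q^x_t$ be the vector of the agents' messages and $\mathbf q^\lambda_t$ the system's message. In vector form, the quantized primal-dual algorithm [2, Eq. (4)] is

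$$
\mathbf y_{t+1}=G_t\mathbf y_t+\mu_t\begin{bmatrix}\mathbf c-A^\top\mathbf q^\lambda_t\\ A\mathbf q^x_t-\mathbf b\end{bmatrix},
\qquad
G_t=\operatorname{Diag}(1+\mu_ta_1,\dots,1+\mu_ta_M,1,\dots,1). \tag{2}
$$

The number of message histories before time $k$ is at most $L_k$, and the *average aggregate data rate* is $R_{\mathcal Q}$, where

$$
L_k=\prod_{t=0}^{k-1}\Big(|\mathcal A^\lambda_t|\prod_{i=1}^M|\mathcal A^x_{i,t}|\Big),\qquad
R_{\mathcal Q}=\limsup_{k\to\infty}\frac1k\log L_k. \tag{3}
$$

*Definition 2 ([2]):* A scheme is *optimum achieving* (OA) if $\mathbf y_k\to\mathbf y^*$ under it.

## III. CONVERGENCE ANALYSIS

Following [2], we measure the speed of convergence by the *error decay exponent* $\liminf_k\frac1k\log\mathbb E[\|\boldsymbol\epsilon_k\|_2^2]$. A lower bound on this exponent limits how fast the algorithm can converge.

**Theorem 1:** Under the assumptions of Section II, suppose that the step sizes are non-degenerate. Then every quantization scheme $\mathcal Q$, and in particular every OA scheme, satisfies

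$$
\liminf_{k\to\infty}\frac1k\log\mathbb E\big[\|\boldsymbol\epsilon_k\|_2^2\big]\ \ge\ \frac{2}{N+M}\left(\sum_{i=1}^M\log(1+\mu^*a_i)-R_{\mathcal Q}\right). \tag{4}
$$

*Proof:* The argument is in Appendix I. ■

Inequality (4) is exactly the bound of [2, Theorem 1], and each of its terms has a geometric meaning. The sum is the exponential rate at which (2) changes volume when the messages are held fixed. The data rate bounds the growth of the number of message histories. The factor $2/(N+M)$ converts a volume into a squared length.

The proof uses only one property of the quantizers: the values inserted into (2) before time $k$ form one of at most $L_k$ sequences. It therefore applies unchanged, for quadratic utilities, to the encoders and decoders with memory considered in [4].

### A. Degenerate step sizes

The printed hypotheses of [2, Theorem 1] allow degenerate step sizes, but its proof does not handle them. If $\mu_t=\bar\mu$, then $G_t$ is singular, whereas [2, Lemma 2] uses an entropy identity for invertible matrices. The right side of [2, Eq. (14)] is then $-\infty$, and a finite bound does not follow. The next result shows that no other proof can close this gap.

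**Proposition 1:** There is an instance of the model in Section II with degenerate step sizes, an initial density of finite entropy and an OA scheme, for which (4) is false.

*Proof:* The instance is constructed in Appendix II. ■

The reason is that a step of size $\bar\mu$ erases the initial value of some primal variables at no cost in communication. Leaving those variables out gives a bound for all admissible step sizes.

**Corollary 1:** Under the assumptions of Section II, let $I$ be the set of agents $i$ such that $1+\mu_ta_i>0$ for all $t$. Then every quantization scheme $\mathcal Q$ satisfies

$$
\liminf_{k\to\infty}\frac1k\log\mathbb E\big[\|\boldsymbol\epsilon_k\|_2^2\big]\ \ge\ \frac{2}{N+|I|}\left(\sum_{i\in I}\log(1+\mu^*a_i)-R_{\mathcal Q}\right). \tag{5}
$$

*Proof:* The argument is in Appendix III. ■

## IV. CONCLUSION

For quadratic utilities and non-degenerate step sizes, the bound of Nekouei, Nair and Alpcan follows from covering the initial points of small error by one box per message history. The argument needs an initial density, but neither finite entropy nor convergence of the algorithm. For degenerate step sizes the bound can fail, and the same covering gives (5) in its place.

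## APPENDIX I: PROOF OF THEOREM 1

If $\mu^*=\bar\mu$, the right side of (4) is $-\infty$ and there is nothing to prove. Otherwise, by non-degeneracy, all the numbers $1+\mu_ta_i$ and $1+\mu^*a_i$ are positive.

Fix $k\ge1$ and let $D_k=G_{k-1}\cdots G_0$, a diagonal matrix with positive diagonal. Iterating (2) gives

$$
\boldsymbol\epsilon_k=D_k\mathbf y_0+\mathbf v_k, \tag{6}
$$

where $\mathbf v_k$ is determined by the messages sent before time $k$. Hence $\mathbf v_k$ lies in a non-random set $V_k$ of at most $L_k$ points.

Put $\theta=\int\min\{p,1\}\in(0,1]$, which does not depend on $k$. Define $r>0$ by $L_k(2r)^n/\det D_k=\theta/2$. The set

$$
S=\bigcup_{\mathbf v\in V_k}\big\{\mathbf y\in\mathbb R^n: D_k\mathbf y+\mathbf v\in[-r,r]^n\big\}
$$

is a union of at most $L_k$ boxes, each of volume $(2r)^n/\det D_k$. Thus $\operatorname{vol}(S)\le\theta/2$. By (6), $\|\boldsymbol\epsilon_k\|_2>r$ whenever $\mathbf y_0\notin S$. Therefore

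$$
\mathbb E\big[\|\boldsymbol\epsilon_k\|_2^2\big]
\ \ge\ r^2\!\int_{\mathbb R^n\setminus S}\!\min\{p,1\}
\ \ge\ r^2\big(\theta-\operatorname{vol}(S)\big)
\ \ge\ \frac{\theta r^2}{2}
\ =\ \frac\theta8\left(\frac{\theta\det D_k}{2L_k}\right)^{2/n}. \tag{7}
$$

The averages of a convergent sequence have the same limit, so

$$
\frac1k\log\det D_k=\sum_{i=1}^M\frac1k\sum_{t=0}^{k-1}\log(1+\mu_ta_i)\ \longrightarrow\ \sum_{i=1}^M\log(1+\mu^*a_i).
$$

Take logarithms in (7), divide by $k$, and pass to the lower limit using (3). This gives (4). ■

## APPENDIX II: PROOF OF PROPOSITION 1

Take $M=3$, $N=1$, $a_i=-1$, $c_i=0$, $A=[1\ 1\ 1]$ and $b=0$. Then $\mathbf y^*=\mathbf 0$ and $\bar\mu=1$. Let $\mu_0=1$ and $\mu_t=1/2$ for $t\ge1$. Let $\mathbf y_0$ be uniform on $[0,1]^4$, so that its differential entropy is zero.

Put $K=2^7$. For $j\ge0$, let $g_j(z)$ be the largest element of $\{lK^{-j-1}: l=0,\dots,K-1\}$ that does not exceed $z$, with $g_j(z)=0$ for $z<0$. The scheme is as follows.

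- At time $2j+1$, the system uses the quantizer $\lambda\mapsto g_j(\lambda)$.
- At time $2j+2$, the system uses $\lambda\mapsto-g_j(\lambda)/2$, and agent 1 uses $x\mapsto-2g_j(-2x)$.
- Every other quantizer, including those at time $0$, is identically zero.

These maps have finite ranges, which is all that [2] asks of a quantizer. Three $K$-valued messages are sent every two steps, so $R_{\mathcal Q}=\frac32\log K$.

The first step gives $\mathbf x_1=\mathbf 0$ and $\lambda_1=\lambda_0$. For $t\ge1$, the update (2) reads

$$
x^i_{t+1}=\tfrac12\big(x^i_t-q^\lambda_t\big),\qquad \lambda_{t+1}=\lambda_t+\tfrac12Q^x_{1,t}(x^1_t).
$$

We show by induction that $\mathbf x_{2j+1}=\mathbf 0$ and $0\le\lambda_{2j+1}\le K^{-j}$. This holds for $j=0$. Assume it for $j$, and put $s=g_j(\lambda_{2j+1})$. Then $x^i_{2j+2}=-s/2$ for every $i$, and $\lambda_{2j+2}=\lambda_{2j+1}$. At time $2j+2$, the system therefore sends $-s/2$ and agent 1 sends $-2g_j(s)=-2s$. It follows that

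$$
\mathbf x_{2j+3}=\mathbf 0,\qquad \lambda_{2j+3}=\lambda_{2j+1}-s\in[0,K^{-j-1}],
$$

which completes the induction.

Since $0\le s\le K^{-j}$, we obtain $\|\boldsymbol\epsilon_k\|_2^2\le2K^{-2j}\le2K^{2-k}$ for $k\in\{2j+1,2j+2\}$ and every $\mathbf y_0\in[0,1]^4$. The scheme is thus OA, and its error decay exponent is at most $-\log K=-7\log2$. However, the right side of (4) equals

$$
\frac24\Big(-3\log2-\frac{21}{2}\log2\Big)=-\frac{27}{4}\log2\ >\ -7\log 2 .
$$

Hence (4) fails. ■

## APPENDIX III: PROOF OF COROLLARY 1

If $1+\mu^*a_i=0$ for some $i\in I$, then (5) is trivial, so assume otherwise. Identity (6) holds for any step sizes. Because $D_k$ is diagonal, it remains true after the primal coordinates outside $I$ are deleted.

After this deletion, $D_k$ has positive diagonal and $\mathbf v_k$ still takes at most $L_k$ values. The shortened initial vector has a density, namely a marginal of $p$, and the norm of the error has not increased. The part of Appendix I following (6) now applies in dimension $N+|I|$, with the sums taken over $i\in I$, and gives (5). ■

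## REFERENCES

[1] F. P. Kelly, A. Maulloo and D. Tan, "Rate control for communication networks: Shadow prices, proportional fairness and stability," *J. Oper. Res. Soc.*, vol. 49, no. 3, pp. 237–252, 1998.

[2] E. Nekouei, G. Nair and T. Alpcan, "Convergence analysis of quantized primal-dual algorithm in quadratic network utility maximization problems," *Proc. 54th IEEE Conf. on Decision and Control*, pp. 2655–2660, 2015.

[3] G. N. Nair and R. J. Evans, "Stabilizability of stochastic linear systems with finite feedback data rates," *SIAM J. Control Optim.*, vol. 43, no. 2, pp. 413–436, 2004.

[4] E. Nekouei, T. Alpcan, G. N. Nair and R. J. Evans, "Convergence analysis of quantized primal-dual algorithms in network utility maximization problems," arXiv:1604.00723.

[5] S. Tatikonda and S. Mitter, "Control under communication constraints," *IEEE Trans. Autom. Control*, vol. 49, no. 7, pp. 1056–1068, 2004.

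[6] C. Kawan and S. Yüksel, "Invariance properties of controlled stochastic nonlinear systems under information constraints," arXiv:1901.02825.

[7] C.-Y. Lin, V. Kostina and B. Hassibi, "Differentially quantized gradient methods," arXiv:2002.02508.

[8] G. N. Nair and R. J. Evans, "Exponential stabilisability of finite-dimensional linear systems with limited data rates," *Automatica*, vol. 39, no. 4, pp. 585–593, 2003.

[9] S. Graf and H. Luschgy, *Foundations of Quantization for Probability Distributions*, Lecture Notes in Mathematics 1730, Springer, 2000.

[10] V. Kostina, Y. Peres, G. Ranade and M. Sellke, "Exact minimum number of bits to stabilize a linear system," *IEEE Trans. Autom. Control*, vol. 67, pp. 5548–5554, 2022. Theorem numbering follows arXiv:1807.07686.
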